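\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rev}{rev}

\title{The price of a Lipschitz loss over a countable space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who learns to operate a fixed decoder accumulates a loss that depends on
the whole sequence of intentions. \citet{rabadi} compares co-adaptive learning
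with such a user by assuming that this loss is $\ell$-Lipschitz in the Hamming
metric, and obtains a margin of order $\ell\sqrt T$ after $T$ rounds. We ask how
small $\ell$ can be for a deterministic user who actually learns, with i.i.d.\
intentions and the zero-one loss. Over any fixed finite space, we prove that the
smallest possible excess loss is $\Theta(\sqrt T+T/\ell^2)$. Thus a bounded
Lipschitz constant rules out learning, and learning at the optimal rate forces a
margin of order $T^{3/4}$. Over a countably infinite space this obstruction
disappears: we construct a learner whose Lipschitz constant is an absolute
constant and whose excess loss is $O(\sqrt T\log^2T)$ under every distribution.
A bounded Lipschitz constant is therefore compatible with learning exactly when
the space is infinite.
\end{abstract}

\section{Introduction}

A person $\B$ who uses a search engine or a brain-computer interface has to
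learn which signals make the decoder $\A$ produce the desired output. To decide
whether $\A$ should adapt as well, one needs to know how well $\B$ would have
done with the decoder held fixed. \citet{rabadi} approaches this question by
concentration of measure. If the cumulative loss of $\B$ is Lipschitz in the
sequence of intentions, then the inequality of \citet{kr} keeps it near its
mean. Co-adaptation is declared better when it beats the minimal expected loss
by a margin proportional to the Lipschitz constant.

The Lipschitz assumption is automatic for a bounded loss and a user who ignores
the past. For a learner it is a real restriction, because one altered intention
may change every later decision. Later concentration inequalities refine the
dependence on mixing but retain the Lipschitz constants \citep{kraginsky}, and
recent regret bounds for pairs of learning agents \citep{assist} address a
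different question.

The closest earlier result is due to \citet{cover}; see \citet{rs} for an
account and an extension to finite alphabets. Cover's theorem gives a
\emph{randomized} predictor of bits with regret $O(\sqrt T)$ whose
\emph{expected} number of mistakes is $1$-Lipschitz. It does not make the
realized number of mistakes Lipschitz. The familiar impossibility result for
deterministic predictors does not settle the matter either, since it uses
adversarial sequences. On i.i.d.\ sequences, predicting the most frequent symbol
has the optimal rate. Stability has also been studied one prediction at a time
\citep{be,ross,saha}, and \citet{kn} observed that uniform stability is too
strong for deterministic binary classifiers. That observation does not apply to
a cumulative loss, in which the effects of many changed predictions can cancel.

Here we determine how much cancellation is possible. Over a finite space we
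prove that a Lipschitz constant $\ell$ costs an excess loss of order $T/\ell^2$
(Theorem~\ref{thm:lower}), and we construct a learner that attains this cost
(Theorem~\ref{thm:upper}). An infinite space might seem to be harder, since it
supports all of the same distributions. We show instead that it admits a learner
with a bounded Lipschitz constant and nearly optimal excess loss
(Theorem~\ref{thm:infinite}). To our knowledge, neither the trade-off nor this
separation was known.

\subsection{Formalization of the learning problem}

Let $\Y$ be a countable space with at least two points, which we identify with
$\{1,\dots,k\}$ or $\{1,2,\dots\}$. Let $\tilde h:\Z\to\Y$ be a fixed decoder.
At time $t$ the user selects an encoder $g_t\in\G$, the output is
$\tilde y_t=\tilde h\circ g_t(\tilde y_{t-1})$, and the loss against the
intention $y_t$ is $L_\B(\tilde y_t,y_t)$. As in the proof of Theorem~2 of
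\citet{rabadi}, the encoder is selected using the past. A \emph{learner} is thus
a sequence $f=(f_t)$ of maps $f_t:\Y^{t-1}\to\Y$, and its cumulative loss is
\[
\psi_T(y)=\sum_{t=1}^T L_\B\big(f_t(y_1,\dots,y_{t-1}),y_t\big).
\]
We call $f$ \emph{$\ell$-stable at horizon $T$} if
$|\psi_T(y)-\psi_T(y')|\le\ell\,d_H(y,y')$ for all $y,y'\in\Y^T$, where $d_H$ is
the Hamming metric. This is Assumption~2 of \citet{rabadi}, with $\ell=\ell_\B$.
The guarantee in that paper rests on the bound
\begin{equation}\label{eq:rabadi}
\psi_T\ \ge\ \sum_{t=1}^T\varepsilon_t-\ell\,M_T\sqrt{2T\log(2/\delta)}
\qquad\text{with probability at least }1-\delta,
\end{equation}
where $\varepsilon_t$ is the minimal expected loss at time $t$ and $M_T$ is a
mixing coefficient of the intentions. We call the subtracted term the
\emph{margin}.

\subsection{Assumptions}

We work in the following instance of the model.
\begin{enumerate}
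\item The loss is $L_\B(a,y)=\one\{a\ne y\}$.
\item The decoder $\tilde h$ is onto and $\G$ contains the constant maps, so
that $\B$ can implement any learner.
\item The intentions are i.i.d.\ from an unknown distribution $p$ on $\Y$.
\end{enumerate}
Then $M_T=1$ and $\varepsilon_t=1-p_*$, where $p_*=\max_a p(a)$. The
\emph{excess loss} of a learner is
\[
\Ex_T(f)=\sup_p\Big(\E\psi_T-\sum_{t=1}^T\varepsilon_t\Big)
=\sup_p\sum_{t=1}^T\E\big[p_*-p(f_t)\big].
\]
We often count correct predictions rather than mistakes, and call this count the
\emph{gain}.

\subsection{Preliminaries}

Logarithms are natural, and $C$ denotes an absolute constant that may change
from line to line. We will use three standard inequalities.
\begin{itemize}
\item \emph{Bernstein} \citep[see][]{blm}. If the $X_i$ are independent and
centered, $|X_i|\le2$, and $\sum_i\E X_i^2\le v$, then
$\Pr[|\sum_iX_i|>\sqrt{2vu}+2u]\le2e^{-u}$.
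\item \emph{Hoeffding, in maximal form} \citep{hoeffding}. If
$X_1,\dots,X_N\in[-1,1]$ are independent, then
$\Pr[\max_{j}|\sum_{i\le j}(X_i-\E X_i)|\ge u]\le2e^{-u^2/(2N)}$.
\item \emph{Dvoretzky--Kiefer--Wolfowitz} \citep{massart}. If $w_1,\dots,w_n$
are i.i.d.\ with distribution function $F$, then
$K=\sup_a|\#\{i:w_i\le a\}-nF(a)|$ satisfies $\Pr[K>u]\le2e^{-2u^2/n}$. In
particular, $\E K\le2\sqrt n$.
\end{itemize}

We also record the usual two-point bound: every learner, stable or not, has
\begin{equation}\label{eq:sqrt}
\Ex_T(f)\ge\sqrt T/16 .
\end{equation}
To see this, give two symbols the probabilities $(1\pm\gamma)/2$, in either
order, with $\gamma=1/(4\sqrt T)$. The two laws on $\Y^T$ have relative entropy
at most $4T\gamma^2=1/4$, and hence total variation distance at most $1/2$. In
each round the two probabilities of not predicting the likelier symbol therefore
sum to at least $1/2$, and each such prediction costs at least $\gamma$.

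\section{Theoretical analysis of stable learners}

\subsection{A lower bound over a finite space}

\begin{theorem}\label{thm:lower}
Let $|\Y|=k<\infty$ and $\ell\ge1$. Every learner that is $\ell$-stable at
horizon $T$ satisfies
\[
\Ex_T(f)\ \ge\ \frac{T}{16\,k\,\ell^2}.
\]
\end{theorem}

\begin{proof}
Let $G_t$ be the gain in the first $t$ rounds. Averaging $G_T$ over a uniformly
random continuation of $(y_1,\dots,y_t)$ gives $G_t+(T-t)/k$. Hence every $G_t$
is $\ell$-Lipschitz.

Choose a symbol $a$ that is predicted at most $T/k$ times in expectation under
the uniform distribution, and let $N(y)$ be the number of rounds in which it is
predicted. For $0\le\gamma\le\gamma_0=1/(4k\ell^2)$, let
$p_\gamma(z)=(1-\gamma)/k+\gamma\one\{z=a\}$.

Fix a time $s$ and two histories of length $s$ that differ only at time $s$.
Extend both by the same i.i.d.\ sequence from $p_\gamma$, and let $D_t$ be the
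difference of their gains, so that $|D_t|\le\ell$. If the two predictions at
time $t>s$ agree, then $D_t=D_{t-1}$. Otherwise the increment has conditional
second moment at least $2(1-\gamma)/k$ and conditional mean at most $\gamma$ in
absolute value. In that case
\[
\E[D_t^2-D_{t-1}^2\mid\text{past}]\ \ge\ \frac{2(1-\gamma)}k-2\ell\gamma\ \ge\ \frac1k .
\]
Since $D_T^2\le\ell^2$, the expected number of disagreements is at most
$k\ell^2$.

Write $y^{s\to z}$ for $y$ with its $s$th entry replaced by $z$, and let $U$ be
an independent uniform symbol. Differentiating the product measure, as in the
Margulis--Russo formula, gives
\[
\frac{d}{d\gamma}\E_{p_\gamma}N
=\sum_{s=1}^T\E\big[N(y^{s\to a})-N(y^{s\to U})\big]\ \le\ Tk\ell^2 .
\]
Thus $\E_{p_{\gamma_0}}N\le T/k+T/4\le3T/4$. Under $p_{\gamma_0}$ every
prediction other than $a$ has excess loss $\gamma_0$, so
$\Ex_T(f)\ge\gamma_0T/4$.
\end{proof}

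The same proof covers a randomized learner that is $\ell$-stable for each value
of its seed: choose $a$ after averaging over the seed.

\subsection{A matching learner}

The lower bound allows one intention to change about $\ell^2$ predictions,
provided that their effects cancel like the steps of a random walk. We now
enforce this cancellation on every sequence. The learner follows an accurate
rule until its gain strays too far from that of a coarser rule, and then falls
back on the coarser one. The rules use rounding with a shifted grid, a device
familiar from derandomization \citep{sz}, with the shifts in van der Corput's
bit-reversal order.

\begin{theorem}\label{thm:upper}
For every countable $\Y$ and every $\ell\ge1$ there is a learner that is
$\ell$-stable at every horizon and satisfies
$\Ex_T(f)\le C(\sqrt T+T/\ell^2)$ for all $T$.
\end{theorem}

\begin{proof}
If $\ell<500$, a constant prediction suffices. Otherwise let $n_*$ be the
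largest power of two that is at most $(\ell/500)^2$. Divide time into blocks
$i=0,1,\dots$ of lengths $n_i^2$, where $n_i=\min\{2^i,n_*\}$. In block $0$
predict an arbitrary symbol.

\medskip\noindent\emph{Construction.}
Consider a later block, of length $b=n^2$ with $n=2^r$. The preceding block has
length $b'\ge b/4$. Let $N(a)$ count the occurrences of $a$ in it. Label the
current rounds by $t\in\{0,\dots,b-1\}$, and let $\rev(t)$ be the integer
obtained by reversing the $2r$ binary digits of $t$. For $0\le j\le r$, a
\emph{$j$-cell} is a set of rounds on which $\lfloor t/2^j\rfloor$ takes a given
value. Equivalently, $\rev(t)$ takes a given value modulo $\Delta_j=b/2^j$.
Define
\[
c_j(t)=\text{the least $a$ that maximizes }
\Big\lfloor\frac{N(a)-\rev(t)}{\Delta_j}\Big\rfloor,
\qquad \mu_j=(2^jn)^{1/4},\qquad \tau_j=\lceil11\mu_j\rceil .
\]
Let $F_0=c_0$. Within each $j$-cell, $j\ge1$, the predictor $F_j$ follows $c_j$
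until the gains of $c_j$ and $F_{j-1}$ in that cell first differ by $\tau_j$. It
follows $F_{j-1}$ for the rest of the cell. The learner uses $F_r$.

\medskip\noindent\emph{Stability.}
Up to any time, the gain of $F_r$ is the gain of $c_0$ plus one term for each
$j$-cell with $j\ge1$, namely the advantage of $F_j$ over $F_{j-1}$ in that
cell. This term lies in $[-\tau_j,\tau_j]$. It depends only on the intentions
and the values of $c_0,\dots,c_j$ in the cell. Changing an intention in the
current block therefore changes the gain by at most $1+2\sum_j\tau_j$.

Changing one count $N(a)$ between $x-1$ and $x$ can change $c_j(t)$ only if
$\rev(t)\equiv x\pmod{\Delta_j}$. These rounds form the $j$-cell containing the
unique round $t_x$ with $\rev(t_x)\equiv x\pmod b$. Those cells are nested, so
again only one term at each level is affected, and the gain changes by at most
$1+2\sum_j\tau_j$. An intention affects its own block and two counts used in the
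next block. Since $\sum_j\tau_j\le12\sqrt n/(1-2^{-1/4})\le76\sqrt n$, the
Lipschitz constant is at most $3(1+152\sqrt{n_*})\le\ell$.

\medskip\noindent\emph{Excess loss.}
Let $\zeta=\sup_a|N(a)/b'-p(a)|$. Summing variances gives
$\E\zeta^2\le1/b'\le4/n^2$. Since $N(c_j(t))>\max_aN(a)-\Delta_j$, we have
\begin{equation}\label{eq:cj}
p_*-p(c_j(t))\le2\zeta+4\cdot2^{-j}.
\end{equation}
Condition on the preceding block and suppose that $\zeta\le n^{-1/2}$, which
fails with probability at most $4/n$. In a $j$-cell, consider the partial sums
of the independent variables $\one\{y_t=c_j(t)\}-\one\{y_t=c_{j-1}(t)\}$. By
\eqref{eq:cj}, their means have absolute value at most
$2^{j+1}\zeta+8\le10\mu_j$. Call the cell \emph{bad} if some partial sum differs
from its mean by at least $\mu_j$. With $q_j=n/2^j$, Hoeffding's inequality
bounds the probability of this by $2e^{-\sqrt{q_j}/2}$.

Fix an $r$-cell. If it contains no bad cell, then $F_r=c_r$ throughout it.
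Otherwise let $j\ge1$ be the lowest level at which it contains one. Induction on
the level shows that $F_{j-1}=c_{j-1}$ throughout the $r$-cell. Every prediction
of $F_r$ there is then some $c_i(t)$ with $i\ge j-1$, and has excess loss at most
$2\zeta+8q_j/n$. A given $j$ occurs with probability at most
$2q_je^{-\sqrt{q_j}/2}$. So the expected excess loss in any round is at most
\[
\frac4n+2\E\zeta+\frac4n+\frac{16}n\sum_{q=1,2,4,\dots}q^2e^{-\sqrt q/2}\ \le\ \frac Cn .
\]
A block with $n_i<n_*$ contributes at most $C2^i$, and it begins by time $T$
only if $4^{i-1}\le T$. The remaining rounds contribute at most $CT/n_*$.
\end{proof}

Together with \eqref{eq:sqrt}, the two theorems show that the optimal excess
loss over any fixed finite space is $\Theta(\sqrt T+T/\ell^2)$, uniformly in $T$
and $\ell$.

\subsection{Prediction from a drifting estimate}

From now on let $\Y=\{1,2,\dots\}$. Our learner over this space will need a
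prediction rule that still works when its estimate of $p$ is moved by an
adversary who sees the future.

Let $\X_m$ be the set of nondecreasing maps $x:\{0,1,\dots\}\to\{0,\dots,m\}$
with $x(0)=0$ and $x(a)=m$ for all large $a$. These are distribution functions
scaled to total mass $m$. Let $F$ be the distribution function of $p$. We say
that $x_1,\dots,x_b\in\X_m$ has \emph{drift at most $V$} if
\[
|x_1(a)-mF(a)|+\sum_{t=2}^b|x_t(a)-x_{t-1}(a)|\le V\qquad\text{for every }a.
\]

\begin{lemma}\label{lem:drift}
Let $n\ge1$, $b=2n$ and $m=320n$. There are maps
$\phi_1,\dots,\phi_b:\X_m\to\Y$ with the following property. For every $p$ there
is a function $W=W(y_1,\dots,y_b)\ge0$ with $\E W\le C\sqrt n\log^2(2n)$ such
that
\begin{equation}\label{eq:drift}
\sum_{t=1}^b\one\{\phi_t(x_t)=y_t\}\ \ge\ bp_*-\frac V{10}-W
\end{equation}
simultaneously for all $V\ge0$ and all sequences $(x_t)$ with drift at most $V$.
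\end{lemma}

\begin{proof}
We use an exponential race, a standard form of correlated sampling
\citep[compare][]{kt}, and analyze it by chaining. Let $W$ be the least
nonnegative number for which \eqref{eq:drift} holds. Then $W\le b$, so we may
assume that $n$ exceeds a large absolute constant. Put $L=\log m$ and
$\Delta=\sqrt m\,L$.

\medskip\noindent\emph{The rule.}
An \emph{interval} will mean a set $(\alpha,\beta]\subseteq(0,m]$ with integer
endpoints. Let $\xi_{t,i}$, for $t\le b$ and $i\le m$, be independent standard
exponential variables. Given disjoint nonempty intervals $(I_a)$, their
\emph{winner} at time $t$ is the index $a$ that minimizes
\[
e^{-|I_a|/\Delta}\min_{i\in I_a\cap\mathbb Z}\xi_{t,i}.
\]
Almost surely there are no ties for any family of intervals. Let $\phi_t(x)$ be
the winner among the nonempty intervals $(x(a-1),x(a)]$. We will fix $\xi$
below.

Let $U_1,\dots,U_b$ be uniform on $(0,m]$, independent of each other and of
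$\xi$. A \emph{$k$-pattern} $\theta$ consists of disjoint intervals
$I_1,\dots,I_k$ of length at least $\Delta$, and intervals $J_1,\dots,J_k$ of
length at most $2m/k$. Let $a_t(\theta)$ be the winner among the $I_a$, and put
\[
r_t(\theta)=\one\{U_t\in J_{a_t(\theta)}\},\qquad
Z_t(\theta)=r_t(\theta)-|J_{a_t(\theta)}|/m .
\]
For an integer $h\ge1$, two patterns are \emph{$h$-close} if they have the same
$J_a$ and corresponding endpoints of their $I_a$ differ by at most $h$. Let
$\chi_t^h(\theta)$ indicate that some pattern $h$-close to $\theta$ has a
different winner at time $t$. We claim that
\begin{equation}\label{eq:race}
\E\chi_t^h(\theta)\le8h/\Delta .
\end{equation}
We may assume $h<\Delta/8$. Let $I_a^-$ and $I_a^+$ be $I_a$ shortened and
lengthened by $h$ at each end, within $(0,m]$. Put $\omega_a=e^{|I_a|/\Delta}$
and $\bar\omega_i=e^{2h/\Delta}\sum_{a:i\in I_a^+}\omega_a$. For an integer
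$i\in I_a^-$, consider the event that
\[
\frac{\xi_{t,i}}{e^{-2h/\Delta}\omega_a}<\frac{\xi_{t,i'}}{\bar\omega_{i'}}
\qquad\text{for all }i'\ne i .
\]
On this event the position $i$ attains the minimum in every $h$-close pattern,
so $a$ wins in all of them. These events are disjoint, and the one displayed has
probability at least $e^{-2h/\Delta}\omega_a/\sum_{i'}\bar\omega_{i'}$. Their
union has probability at least
\[
e^{-4h/\Delta}\,\frac{\sum_a(|I_a|-2h)\omega_a}{\sum_a(|I_a|+2h)\omega_a}
\ \ge\ e^{-4h/\Delta}\,\frac{1-2h/\Delta}{1+2h/\Delta}\ \ge\ 1-\frac{8h}\Delta ,
\]
which proves \eqref{eq:race}.

\medskip\noindent\emph{An event that does not depend on $p$.}
A \emph{$(k,q)$-track} is a sequence $\theta_1,\dots,\theta_b$ of $k$-patterns
with the same $J_a$, in which each endpoint of each $I_a$ changes fewer than $q$
times. Listing the initial values and the times and values of the changes shows
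that there are at most $(m+1)^{4kq}\le e^{5kqL}$ such tracks.

Given $\xi$, the variable $Z_t(\theta)$ is centered with variance at most $2/k$.
If $\theta'$ is $h$-close to $\theta$, then $Z_t(\theta)-Z_t(\theta')$ vanishes
unless $\chi_t^h(\theta)=1$, and its conditional variance is at most $4/k$. By
\eqref{eq:race}, its variance is at most $32h/(k\Delta)$. Likewise
$\E[\chi_t^h(\theta)r_t(\theta)]\le16h/(k\Delta)$. Apply Bernstein's inequality
with $u=16kqL$ and take a union bound. With probability at least $1-1/m$, for
all $k,q\ge1$, all $1\le h\le m$, and all $(k,q)$-tracks $\theta,\theta'$ that
are $h$-close at each time,
\begin{align}
\Big|\sum_tZ_t(\theta_t)\Big|&\le C\big(\sqrt{bqL}+kqL\big),\label{eq:b1}\\
\Big|\sum_t\big(Z_t(\theta_t)-Z_t(\theta'_t)\big)\Big|
&\le C\big(\sqrt{bqLh/\Delta}+kqL\big),\label{eq:b2}\\
\sum_t\chi_t^h(\theta_t)\,r_t(\theta_t)&\le C\big(bh/(k\Delta)+kqL\big).\label{eq:b3}
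\end{align}
Also, with probability at least $1-1/m$, every $\xi_{t,i}$ lies in $[m^{-3},m]$.
This implies that
\begin{equation}\label{eq:long}
\text{a winning interval is at most $4\Delta L$ shorter than the longest competitor.}
\end{equation}
By Fubini's theorem we can fix $\xi$, with no ties, so that \eqref{eq:long}
holds and \eqref{eq:b1}--\eqref{eq:b3} hold with probability at least $1-2/m$
over $U$. This fixes the maps $\phi_t$ for all $p$ at once.

\medskip\noindent\emph{Reduction to patterns.}
Given $p$, realize $y_t$ as the symbol $a$ with $mF(a-1)<U_t\le mF(a)$. It
suffices to show that $W\le C\sqrt m\,L^2$ whenever
\eqref{eq:b1}--\eqref{eq:b3} hold. Take a sequence $(x_t)$ with drift at most
$V$. If $mp_*<32\Delta L$, then $bp_*\le\sqrt m\,L^2$. If $V\ge mp_*/16$, then
$bp_*\le V/10$. In both cases there is nothing to prove, so assume that neither
occurs.

Call $a$ \emph{heavy} if $p(a)\ge p_*/2$. The number $k$ of heavy symbols
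satisfies $k\le2/p_*\le\sqrt m/(16L^2)$. The interval of any symbol $a$ in $x_t$
has length within $2V\le mp_*/8$ of $mp(a)$. Hence the winner has length at
least $3mp_*/4$ by \eqref{eq:long}, and so it is heavy. Every heavy symbol has
length at least $3mp_*/8\ge12\Delta$. For heavy $a$, let $J_a$ be the largest
interval contained in $(mF(a-1),mF(a)]$. Then $mp(a)-2\le|J_a|\le2m/k$. The
heavy intervals of $x_t$ and these $J_a$ form a $k$-pattern $\theta_t$, and the
left side of \eqref{eq:drift} is at least $\sum_tr_t(\theta_t)$.

\medskip\noindent\emph{Chaining.}
Let $h_j=2^j\lceil kL^2\rceil$ for $0\le j\le j_*$, where $j_*$ is the last
index with $h_j\le\Delta$. There are at most $2L$ scales. At scale $j$, attach a
marker to each endpoint of each $I_a$. The marker starts at the endpoint, and is
reset to it whenever the two differ by more than $h_j$. There are at most
$V/h_j$ resets per marker. Define $\theta_t^j$ by placing each left endpoint
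$h_j$ to the right of its marker, and each right endpoint $h_j$ to the left of
its marker.

The intervals of $\theta^j_t$ lie inside those of $\theta_t$, and corresponding
endpoints differ by at most $2h_j$. So $\theta^j$ is a $(k,q_j)$-track with
$q_j=1+\lfloor V/h_j\rfloor$. Moreover, $\theta^{j+1}$ is also a
$(k,q_j)$-track, and it is $4h_j$-close to $\theta^j$ at each time. We have
\[
r_t(\theta_t)\ \ge\ \frac{|J_{a_t(\theta_t^0)}|}m
-\chi_t^{2h_0}(\theta_t^0)\,r_t(\theta_t^0)+Z_t(\theta_t^{j_*})
+\sum_{j<j_*}\big(Z_t(\theta_t^j)-Z_t(\theta_t^{j+1})\big).
\]
The lengths in $\theta_t^0$ are within $2V+4h_0$ of the numbers $mp(a)$. By
\eqref{eq:long}, the first term on the right is at least
$p_*-(4V+C\Delta L)/m$. Its sum over $t$ is at least $bp_*-V/40-C\sqrt m\,L^2$.

For the other terms use \eqref{eq:b1}--\eqref{eq:b3}, together with
\[
q_jh_j\le\Delta+V,\qquad h_{j_*}>\Delta/2,\qquad
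kq_jL\le\sqrt m+2^{-j}V/L,\qquad bL/\Delta\le\sqrt m .
\]
After summation over $t$, their total absolute contribution is at most
\[
C\Big(L\,m^{1/4}\sqrt{\Delta+V}+\sqrt m\,L+\frac VL\Big)\ \le\ \frac V{20}+C\sqrt m\,L^2 .
\]
The last step uses the inequality of arithmetic and geometric means and the fact
that $L$ is large. Since $1/40+1/20<1/10$, the lemma follows.
\end{proof}

\subsection{Learning over an infinite space}

\begin{theorem}\label{thm:infinite}
If $\Y$ is countably infinite, there is a learner that is $2000$-stable at every
horizon and satisfies $\Ex_T(f)\le C\sqrt T\log^2(2T)$ for all $T$.
\end{theorem}

The idea is to run the learner on all histories at once. A history that is about
to get too far ahead of a neighboring history gives up the round by predicting
an unlikely symbol. Stability must also hold on the sequences where that symbol
keeps occurring. We therefore make the symbol a \emph{code} that names the class
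of histories predicting it. Each occurrence of the code binds that class more
tightly to its neighbors, until they are forced to predict alike. This requires
as many symbols as there are histories, which is possible when $\Y$ is infinite.

\begin{proof}
Predict arbitrarily at time $1$, and divide the remaining times into blocks
$[2^i,2^{i+1})$, $i\ge1$. Consider a block of length $b=2n$. Its predictions
will depend only on the $n$ intentions just before it and on its own past. After
$t$ rounds of the block, a \emph{history} is thus an element of
$\Omega_t=\Y^{n+t}$. Let $G_t(u)$ be the gain of the history $u$ in those $t$
rounds. Write $uz$ for $u$ followed by $z$. Two histories are \emph{neighbors}
if they are at Hamming distance one.

Put $\lambda=320$, $\sigma=\lambda+2$ and $m=\lambda n$. Take the maps $\phi_t$
from Lemma~\ref{lem:drift}, and fix disjoint infinite sets
$C_1,\dots,C_b\subset\Y$.

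\medskip\noindent\emph{Slacks and potentials.}
We will maintain an integer \emph{slack} $s_t(u,v)\ge0$ for every ordered pair
of neighbors in $\Omega_t$, starting from $s_0\equiv\sigma$. Say that $v$ is
\emph{reachable} from $u$ if a directed path of zero-slack pairs, possibly
empty, leads from $u$ to $v$. Mutual reachability partitions $\Omega_t$ into
\emph{classes}. A function $\pi:\Omega_t\to\mathbb Z$ is \emph{feasible} if
$\pi(u)-\pi(v)\le s_t(u,v)$ for all neighbors $u,v$. A feasible function is
nondecreasing along zero-slack paths, and so is constant on each class.

We will also maintain feasible functions $\pi_t^a$, $a\ge0$, starting from
$\pi_0^a(w)=\lambda\,\#\{i:w_i\le a\}$, such that
\[
\hat x_t(u)=\big(\pi_t^a(u)-\pi_t^0(u)\big)_{a\ge0}\in\X_m
\qquad\text{for all }u\in\Omega_t .
\]
These requirements hold at $t=0$.

\medskip\noindent\emph{The predictions.}
In round $t$, the \emph{proposal} of $u\in\Omega_{t-1}$ is
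$P_t(u)=\phi_t(\hat x_{t-1}(u))$. Since $\Omega_{t-1}$ is countable, we can
assign distinct codes in $C_t$ to its classes. Call $u$ \emph{free} if
$P_t(u)\notin C_t$ and every history reachable from $u$ has the same proposal as
$u$. A free history predicts its proposal. Any other history predicts the code
of its class.

Let $A_z\subseteq\Omega_{t-1}$ be the set of histories that predict $z$. Every
history reachable from a free history is free. It follows that $A_z$ is closed
under reachability when $z\notin C_t$, and that $A_z$ is empty or a single class
when $z\in C_t$.

\medskip\noindent\emph{The update.}
Set $s_t(uz,uz')=\sigma$ for $z\ne z'$. For neighbors $u,v\in\Omega_{t-1}$, put
$d=\one_{A_z}(u)-\one_{A_z}(v)$ and
\[
s_t(uz,vz)=
\begin{cases}
s_{t-1}(u,v)-d,& z\notin C_t,\\
\max\{s_{t-1}(u,v)-|d|,\,0\},& z\in C_t .
\end{cases}
\]
In the first case the result is nonnegative because $A_z$ is closed under
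reachability. For a feasible $\pi$ on $\Omega_{t-1}$, define
\[
(\T_t\pi)(uz)=
\begin{cases}
\pi(u)-\one_{A_z}(u),& z\notin C_t,\\
\pi(u)-\sgn\big(\pi(u)-\pi(A_z)\big),& z\in C_t,\ A_z\ne\emptyset,\\
\pi(u),& z\in C_t,\ A_z=\emptyset .
\end{cases}
\]
Here $\pi(A_z)$ is the common value of $\pi$ on the class $A_z$, and
$\sgn0=0$.

We check that $\T_t\pi$ is feasible. On a pair $(uz,vz)$, only the second case
needs an argument. The map $j\mapsto j-\sgn(j-\kappa)$ is nondecreasing and
$1$-Lipschitz on $\mathbb Z$ for every integer $\kappa$, which settles $d=0$. If
$d\ne0$, exactly one of $u,v$ lies in $A_z$. The difference $\pi(u)-\pi(v)$ then
moves one step toward zero, unless it is already zero, and so it ends at most at
$\max\{s_{t-1}(u,v)-1,0\}$. On a pair $(uz,uz')$ the values of $\T_t\pi$ differ
by at most $2$. Thus $\T_t\pi$ is feasible. Since $\sigma=\lambda+2$, it remains
feasible after we subtract any function of the last symbol with values in
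$\{0,\lambda\}$.

Set $\pi_t^a=\T_t\pi_{t-1}^a$. The expression $j-\sgn(j-\kappa)$ is
nondecreasing in $\kappa$ as well as in $j$. So $\T_t$ preserves pointwise
order, and it commutes with adding constants. Hence
$\pi_t^0\le\pi_t^1\le\dots\le\pi_t^0+m$. The value $(\T_t\pi)(uz)$ depends on
$\pi$ at no more than two fixed histories, so by induction
$\pi_t^a(uz)=\pi_t^0(uz)+m$ for all large $a$. Therefore
$\hat x_t(uz)\in\X_m$, and the learner is well defined.

\medskip\noindent\emph{Stability.}
For neighbors $u,v\in\Omega_t$, let
\[
\Phi_t(u,v)=G_t(u)-G_t(v)+2s_t(u,v)+s_t(v,u).
\]
This is at most $1+3\sigma$ if $t=0$ or if $u,v$ differ in their last symbol.
Now append a common symbol $z$ to a pair of neighbors. If $z\notin C_t$, then
$\Phi$ changes by $d-2d+d=0$. If $z\in C_t$ and $d=0$, nothing changes. If
$z\in C_t$ and $d\ne0$, the two histories are in different classes, so at least
one of their two slacks is positive. That slack falls by one, while the
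difference in gains rises by at most one. Thus $\Phi$ never increases, and every
$G_t$ is $(1+3\sigma)$-Lipschitz. Each intention affects at most two blocks, so
the learner is stable with constant $2(1+3\sigma)\le2000$.

\medskip\noindent\emph{A backward path.}
It remains to bound the gain from below. Fix the actual history $(w,y)$, with
$w\in\Y^n$ and $y\in\Y^b$. Put $G=G_b(w,y)$ and $\nu=\#\{t:y_t\in C_t\}$.

Starting from $v_b=(w,y)$, we choose $v_t\in\Omega_t$ backward in time. Write
$v_t=u_tz_t$. Suppose that $z_t\notin C_t$ and that $u_t$ does not predict
$z_t$. Then some history reachable from $u_t$ has a proposal other than $z_t$,
since otherwise $u_t$ would be free and would predict $z_t$. Take such a history
as $v_{t-1}$. In every other case take $v_{t-1}=u_t$.

Let $\alpha_t$ indicate that $z_t\notin C_t$ and that $u_t$ predicts $z_t$.
Define
\[
R=\sum_t\alpha_t,\qquad D_1=d_H(v_0,w),\qquad D_2=\#\{t:z_t\ne y_t\},\qquad
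D=D_1+D_2,
\]
and let $x_t=\hat x_{t-1}(v_{t-1})$. Whenever $z_t=y_t\notin C_t$, the choice of
$v_{t-1}$ gives $\alpha_t\ge\one\{\phi_t(x_t)=y_t\}$. Hence
\begin{equation}\label{eq:R}
R\ \ge\ \sum_{t=1}^b\one\{\phi_t(x_t)=y_t\}-D-\nu .
\end{equation}
We will show that both $D$ and the drift of $(x_t)$ are controlled by
$\Gamma=G-R+2\nu$.

\medskip\noindent\emph{The cost of the path.}
For the analysis only, introduce one more sequence of feasible functions:
\[
\rho_0=-\lambda\,d_H(\cdot,w),\qquad
\rho_t(uz)=(\T_t\rho_{t-1})(uz)-\lambda\one\{z\ne y_t\}.
\]
Let $\pi$ be $\rho$ or one of the $\pi^a$. Since $v_{t-1}$ is reachable from
$u_t$, the number $\beta_t(\pi)=\pi_{t-1}(v_{t-1})-\pi_{t-1}(u_t)$ is
nonnegative. The update rule gives
\begin{equation}\label{eq:step}
\pi_t(v_t)=\pi_{t-1}(v_{t-1})-\beta_t(\pi)-\alpha_t+e_t(\pi)-\iota_t(\pi),
\qquad|e_t(\pi)|\le\one\{z_t\in C_t\},
\end{equation}
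where $\iota_t(\rho)=\lambda\one\{z_t\ne y_t\}$ and $\iota_t(\pi^a)=0$. At most
$\nu+D_2$ times $t$ have $z_t\in C_t$. On the other hand, following the update
rule along the prefixes of $(w,y)$ gives $\pi_b(v_b)\ge\pi_0(w)-G-\nu$. Summing
\eqref{eq:step} and comparing, we obtain
\[
0\ \le\ \sum_t\beta_t(\pi)\ \le\ \Gamma+D_2+\pi_0(v_0)-\pi_0(w)-\sum_t\iota_t(\pi).
\]
For $\pi=\rho$, this yields $(\lambda-1)D\le\Gamma$. In particular
$D\le\Gamma/10$ and $\lambda D\le2\Gamma$. For $\pi=\pi^a$, it yields
$\sum_t\beta_t(\pi^a)\le\Gamma+D_2+\lambda D_1\le3\Gamma$.

Now subtract \eqref{eq:step} for $\pi^0$ from \eqref{eq:step} for $\pi^a$. The
terms $\alpha_t$ cancel, so
\[
\sum_{t=2}^b|x_t(a)-x_{t-1}(a)|\le6\Gamma+2(\nu+D).
\]
With $K=\sup_a|\#\{i:w_i\le a\}-nF(a)|$, we also have
$|x_1(a)-mF(a)|\le\lambda D+\lambda K$. The drift of $(x_t)$ is therefore at
most $V=9\Gamma+2\nu+\lambda K$.

\medskip\noindent\emph{Excess loss.}
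The sequence $(x_t)$ depends on all of $y$, which Lemma~\ref{lem:drift} allows.
Combining the lemma with \eqref{eq:R} gives
\begin{align*}
G=R+\Gamma-2\nu
&\ \ge\ bp_*-W-\frac{9\Gamma+2\nu+\lambda K}{10}-D-3\nu+\Gamma\\
&\ \ge\ bp_*-W-4\nu-32K .
\end{align*}
The sets $C_t$ are disjoint, so $\E\nu=\sum_tp(C_t)\le1$. Also $\E K\le2\sqrt n$.
The expected excess loss in the block is thus at most $C\sqrt n\log^2(2n)$.
Every round has nonnegative expected excess loss, so the same bound holds for an
unfinished block. Summing over the blocks that begin by time $T$ proves the
theorem.
\end{proof}

The theorem covers distributions supported on just two symbols. This is
consistent with Theorem~\ref{thm:lower}, because the learner may predict symbols
outside the support. The lower bound was proved near the uniform distribution,
where no symbol is much less likely than another. An infinite space has no such
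distribution.

\subsection{Consequences for the co-adaptive guarantee}

The right side of \eqref{eq:rabadi} is the level that a co-adaptive system must
beat. For an $\ell$-stable user, its largest distance below the user's true
expected loss is
\[
\Ex_T(f)+\ell\sqrt{2T\log(2/\delta)} .
\]
We call this the \emph{gap} of the guarantee. Note that $\ell\ge1$ for every
learner, as one sees by changing the last intention.

\begin{corollary}
Fix $\delta\in(0,1)$ and the space $\Y$.
\begin{enumerate}
\item If $\Y$ is finite, the smallest gap over all learners is
$\Theta(T^{2/3})$. Learners with $\Ex_T=O(\sqrt T)$ have margin
$\Omega(T^{3/4})$, and this order is attained.
\item If $\Y$ is infinite, the smallest gap is $\Omega(\sqrt T)$ and
$O(\sqrt T\log^2T)$. The upper bound is attained with margin $O(\sqrt T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $|\Y|=k$, Theorem~\ref{thm:lower} bounds the gap below by
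$T/(16k\ell^2)+\ell\sqrt T=\Omega(k^{-1/3}T^{2/3})$. It also shows that
$\Ex_T=O(\sqrt T)$ requires $\ell=\Omega(T^{1/4})$. Theorem~\ref{thm:upper}
attains these bounds with $\ell=T^{1/6}$ and $\ell=T^{1/4}$, respectively. The
second part follows from \eqref{eq:sqrt} and Theorem~\ref{thm:infinite}.
\end{proof}

The first part is a limit on the Lipschitz approach, and not on every way of
comparing decoders. Under our assumptions each loss has conditional mean at
least $\varepsilon_t$, so the Azuma--Hoeffding inequality gives
\eqref{eq:rabadi} with margin $\sqrt{(T/2)\log(1/\delta)}$ for every learner.
Over a finite space, the Lipschitz margin exceeds this by a power of $T$ for
every user whose average excess loss decays at a polynomial rate.

\section{Conclusion}

We determined what the Lipschitz assumption behind the co-adaptive guarantee
costs a learner. Over a finite space the optimal excess loss is
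$\Theta(\sqrt T+T/\ell^2)$, so no choice of learner brings the gap of the
guarantee below order $T^{2/3}$. Over a countably infinite space, a bounded
Lipschitz constant costs at most a factor of order $\log^2T$. Our results
concern i.i.d.\ intentions and the zero-one loss, and the learner of
Theorem~\ref{thm:infinite} is an existence result that consults infinitely many
histories. We do not know whether its logarithmic factor is needed. We also
leave open how the coefficient of $T/\ell^2$ depends on $k$: our bounds place it
between orders $1/k$ and $1$.

\begin{thebibliography}{99}

\bibitem[Ananthakrishnan et~al.(2026)]{assist}
N.~Ananthakrishnan, M.~Bedaywi, M.~I. Jordan, S.~Russell, and N.~Haghtalab.
Provably optimal learning algorithms for assistance games.
arXiv:2607.08012, 2026.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

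\bibitem[Bousquet and Elisseeff(2002)]{be}
O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{Journal of Machine Learning Research}, 2, 2002.

\bibitem[Cover(1965)]{cover}
T.~M. Cover. Behavior of sequential predictors of binary sequences.
In \emph{Transactions of the Fourth Prague Conference on Information Theory,
Statistical Decision Functions, Random Processes}, 1965.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Kleinberg and Tardos(2002)]{kt}
J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification
problems with pairwise relationships: metric labeling and Markov random fields.
\emph{Journal of the ACM}, 49, 2002.

\bibitem[Kontorovich and Raginsky(2016)]{kraginsky}
A.~Kontorovich and M.~Raginsky. Concentration of measure without independence:
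a unified approach via the martingale method. arXiv:1602.00721, 2016.

\bibitem[Kontorovich and Ramanan(2008)]{kr}
L.~Kontorovich and K.~Ramanan. Concentration inequalities for dependent random
variables via the martingale method. \emph{Annals of Probability}, 36, 2008.

\bibitem[Kutin and Niyogi(2002)]{kn}
S.~Kutin and P.~Niyogi. Almost-everywhere algorithmic stability and
generalization error. In \emph{Uncertainty in Artificial Intelligence}, 2002.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18, 1990.

\bibitem[Rabadi(2016)]{rabadi}
M.~Rabadi. Co-adaptive learning over a countable space. arXiv:1611.09816, 2016.

\bibitem[Rakhlin and Sridharan(2016)]{rs}
A.~Rakhlin and K.~Sridharan. A tutorial on online supervised learning with
applications to node classification in social networks. arXiv:1608.09014, 2016.

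\bibitem[Ross and Bagnell(2011)]{ross}
S.~Ross and J.~A. Bagnell. Stability conditions for online learnability.
arXiv:1108.3154, 2011.

\bibitem[Saha et~al.(2012)]{saha}
A.~Saha, P.~Jain, and A.~Tewari. The interplay between stability and regret in
online learning. arXiv:1211.6158, 2012.

\bibitem[Saks and Zhou(1999)]{sz}
M.~Saks and S.~Zhou.
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$.
\emph{Journal of Computer and System Sciences}, 58, 1999.

\end{thebibliography}

\end{document}
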